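\documentclass[amsmath,amssymb,aps,prx,onecolumn]{revtex4-2}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Out-of-distribution generalisation from classical to quantum light for dipole-coupled matter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optical devices are usually characterised with laser light, even when they will be used with non-classical light. For an arbitrary channel this extrapolation is unstable, and with many modes it can fail completely. We show that it is much better behaved for any sample of matter that couples to the field through bounded dipole operators, whatever its internal dynamics and environment. The stability is governed by one number, $\Gamma$, which for an atom is the illumination time multiplied by the rate of emission into the probe. If only the sample is read out, its response to any state of light is exactly a signed average of its responses to coherent states, with total weight at most $e^{2\Gamma}$. Two samples that agree to within $\epsilon_0$ on all coherent states are therefore within $e^{2\Gamma}\epsilon_0$ in the unconstrained diamond norm, and this constant is optimal. If the transmitted light is also collected, with any efficiency below one, the bound becomes $\epsilon_0^{1-o(1)}$. Neither bound depends on the energy or on the number of modes, and they limit the advantage of quantum light in discriminating two samples to essentially quadratic. For perfect collection we find the optimal, logarithmic, rate. Finally, we prove that when transmitted light is collected, coherent states of arbitrarily low total energy control the energy-constrained diamond norm uniformly in the number of modes.
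\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Most of what we know about an optical sample comes from shining laser light on it. The sample may later meet single photons, squeezed light, or half of an entangled state, and we would like to predict what it will do. Spectroscopy with quantum light~\cite{DSM} asks the same question from the other side: if two samples look alike under every classical pulse sequence, can non-classical light tell them apart?

With error-free data, the responses to coherent states determine a channel~\cite{Lobino,Rahimi}. The real issue is how errors propagate, which is a problem of out-of-distribution generalisation. For unitaries on qubits, the average error on product states controls the average error on entangled states up to a constant that is independent of the system size~\cite{Caro}. Pereira, Zhuang, and Banchi~\cite{PZB} posed the continuous variable problem, and proved that generalisation from low energy coherent states is possible for every single-mode channel. Their general bound grows with the energy of the test state and decays only logarithmically in the training error. They ask for an extension to many modes and to idlers, since this would limit the quantum advantage in channel discrimination.

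For unrestricted channels, no such bound can be uniform in the number of modes (Section~\ref{sec:needed}). This is a serious obstacle, because a travelling beam has no natural finite number of modes. However, atoms, molecules, and quantum dots do not enact arbitrary channels. They couple linearly to the field, through dipole operators that are bounded in the usual models.

In this work, we show that this fact alone gives a quantitative theory. The cost of passing from classical to quantum light is set by how strongly the sample radiates into the probe. Unless the transmitted light is collected perfectly, the energy, entanglement, and non-classicality of the light play no role. The results are non-perturbative, and they allow any number of modes and arbitrary idlers.

Section~\ref{sec:overview} describes the model and states the results. Section~\ref{sec:response} studies the response to coherent states. Sections~\ref{sec:bright} and~\ref{sec:dim} treat generalisation from all coherent states and from low energy ones. Section~\ref{sec:examples} gives examples showing tightness, Section~\ref{sec:comparison} discusses applications and earlier work, and Section~\ref{sec:conclusion} concludes.

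\section{Overview}\label{sec:overview}

The light occupies $m$ modes, with Fock space $\mathcal F$, total photon number $\hat n$, and quadratures $\hat q_j=a_j+a_j^\dagger$ and $\hat p_j=i(a_j^\dagger-a_j)$. A \textit{sample} has a separable Hilbert space $\mathcal H$, which includes any environment, and an initial state $|\phi\rangle$, which we may take to be pure. In the interaction picture it couples to the light, for $0\le t\le T$, through
\begin{equation}
H(t)=\sum_{j=1}^m\big(L_j(t)a_j^\dagger+L_j(t)^\dagger a_j\big)=\sum_{j=1}^m\big(X_j(t)\hat q_j+Y_j(t)\hat p_j\big),\qquad L_j=X_j+iY_j .
\label{eq:H}
\end{equation}
The operators $X_j(t)$ and $Y_j(t)$ on $\mathcal H$ are bounded, self-adjoint, and piecewise strongly continuous in $t$. The internal Hamiltonian of the sample is arbitrary, since it only conjugates them by unitaries. As usual for a linear coupling, the Dyson series converges on vectors with finitely many photons and defines a unitary propagator $U(t)$. We write $U=U(T)$.

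We say that the sample has \textit{profile} $(x_j,y_j)_{j\le m}$ and \textit{radiative depth} $\Gamma>0$ if
\begin{equation}
\int_0^T\|X_j(t)\|\,dt\le x_j,\qquad \int_0^T\|Y_j(t)\|\,dt\le y_j,\qquad \Gamma=\sum_{j=1}^m b_j^2,\quad b_j=x_j+y_j .
\end{equation}
For a two-level atom in a resonant cavity with coupling $g$, we have $\Gamma=(gT)^2$. For an atom that emits into a travelling beam at rate $\gamma$, the modes are time bins of length $\delta t$, and $L_j=\sqrt{\gamma/\delta t}\,\sigma_-$ during the $j$-th bin. Then $\Gamma=\gamma T$, \textit{however many bins are used}.

After the interaction, the sample is read out by an arbitrary channel $\Lambda$, which could model fluorescence, a photocurrent, or full access to the sample. The transmitted light is collected with efficiency $\eta\in[0,1]$. Writing $\mathcal L_\eta$ for the pure loss channel, the sample enacts
\begin{equation}
\Psi[\rho]=(\mathcal L_\eta\otimes\Lambda)\big[U(\rho\otimes|\phi\rangle\langle\phi|)U^\dagger\big].
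\end{equation}
Throughout, the target channel $\Psi$ and the learned channel $\Phi$ come from two samples with a common profile, the same $\eta$, and the same output system. Their Hilbert spaces, couplings, initial states, and readouts may differ. Two samples of depth $\Gamma$ always have a common profile of depth at most $4\Gamma$.

We abbreviate $\Psi[|\alpha\rangle\langle\alpha|]$ to $\Psi[\alpha]$, for a coherent state with amplitude $\alpha\in\mathbb C^m$ and total energy $|\alpha|^2$. As in Ref.~\cite{PZB}, training provides the guarantee
\begin{equation}
\|(\Psi-\Phi)[\alpha]\|_1\le\epsilon_0\quad\text{for all }|\alpha|\le\tau,
\label{eq:train}
\end{equation}
where we also allow $\tau=\infty$. We set $\ell=\ln(1/\epsilon_0)$. The diamond norm $\|\Psi-\Phi\|_\diamond$ is the supremum of $\|(\Psi-\Phi)[\rho]\|_1$ over all input states, including those entangled with an idler. The energy-constrained norm $\|\Psi-\Phi\|_{\diamond,\bar n}$ also requires $\Tr[\rho\hat n]\le\bar n$~\cite{ECD}. Universal positive constants are denoted by $C$ and $c$, and may change from line to line.

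\subsection{Main results: Generalisation when only the sample is read out}

The first question is: \textit{how much can quantum light do to a sample that classical light cannot?}

\begin{theorem}\label{th:matter}
Let $\eta=0$ and fix a profile of depth $\Gamma$. For every state of light $\rho$ there is a real measure $\nu_\rho$ on $\mathbb C^m$, with total mass $1$ and total variation at most $e^{2\Gamma}$, such that every sample with this profile obeys
\begin{equation}
\Psi[\rho]=\int\Psi[\alpha]\,\nu_\rho(d\alpha).
\label{eq:equiv}
\end{equation}
Any two such samples obey
\begin{equation}
\|\Psi-\Phi\|_\diamond\le e^{2\Gamma}\sup_\alpha\|(\Psi-\Phi)[\alpha]\|_1 .
\label{eq:lipschitz}
\end{equation}
For every $m$ and $\Gamma$, there is a pair of samples for which both sides of Eq.~(\ref{eq:lipschitz}) equal $2$.
\end{theorem}

The main difficulty in Ref.~\cite{PZB} is that the P-representation of a state can have infinite negativity. Theorem~\ref{th:matter} says that, as far as a sample of depth $\Gamma$ can tell, \textit{every state of light has negativity at most $(e^{2\Gamma}-1)/2$}. The measure $\nu_\rho$ is explicit and depends on the sample only through the profile. It also identifies a training distribution: the error on $\rho$ is at most $e^{2\Gamma}$ times the average error on coherent states drawn in proportion to $|\nu_\rho|$.

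\begin{corollary}\label{cor:emulate}
Let $\eta=0$. For any $\rho$ and any observable $O$ with $\|O\|\le1$, we can estimate $\Tr[O\Psi[\rho]]$ to accuracy $\delta$, with constant confidence, using $\mathcal O[e^{4\Gamma}\delta^{-2}]$ coherent probes. There is also a channel $\mathcal M$, depending only on the profile, that measures the light, prepares a coherent state, and obeys $\|\Psi-\Psi\circ\mathcal M\|_\diamond\le e^{2\Gamma}-1$.
\end{corollary}

\subsection{Main results: Generalisation for the transmitted light}

The transmitted light carries the quantum noise of the probe, so we may expect squeezing to help much more. In fact, any loss restores an almost linear bound.

\begin{theorem}\label{th:lossy}
Let $0<\eta<1$, let $\lambda=(1+\sqrt\eta)/(1-\sqrt\eta)$, and suppose Eq.~(\ref{eq:train}) holds with $\tau=\infty$. Then, for every $0<\theta\le1$,
\begin{equation}
\|\Psi-\Phi\|_\diamond\le5\exp\big(2\Gamma\lambda^{2/\theta}\big)\,\epsilon_0^{1-\theta}.
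\label{eq:lossy}
\end{equation}
For fixed $\Gamma$ and $\eta$, the largest possible value of $\ln(\|\Psi-\Phi\|_\diamond/\epsilon_0)$, over all $m$, lies between
\begin{equation}
\Big(\ln\frac1{1-\eta}-o(1)\Big)\frac{\ell}{\ln\ell}\qquad\text{and}\qquad\big(2\ln\lambda+o(1)\big)\frac{\ell}{\ln\ell}\qquad\text{as }\epsilon_0\to0 .
\label{eq:lossyrate}
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:advantage}
Suppose that some protocol, with arbitrary probes, idlers, and adaptivity, discriminates $\Psi$ from $\Phi$ with probability $2/3$ in $N$ uses. Then repeating a single coherent probe achieves the same in $\mathcal O[e^{4\Gamma}N^2]$ uses if $\eta=0$, and in $N^{2+o(1)}$ uses for fixed $\Gamma$ and fixed $\eta<1$. The exponent $2$ cannot be lowered.
\end{corollary}

Only for perfect collection does the energy of the test state matter.

\begin{theorem}\label{th:lossless}
Let $\eta=1$ and suppose Eq.~(\ref{eq:train}) holds with $\tau=\infty$. If $\epsilon_0$ is below a threshold that depends only on $\Gamma$, then for all $m$ and all $\bar n\ge1$,
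\begin{equation}
\|\Psi-\Phi\|_{\diamond,\bar n}\le C\sqrt{\Gamma\bar n}\,\frac{\ln\ell}{\ell}.
\end{equation}
Conversely, for fixed $\Gamma$ and $\bar n$, there are single-mode pairs obeying Eq.~(\ref{eq:train}) with $\|\Psi-\Phi\|_{\diamond,\bar n}\ge(8/\pi-o(1))\sqrt{\Gamma\bar n}\,\ln\ell/\ell$ and $\|\Psi-\Phi\|_\diamond=2$.
\end{theorem}

\subsection{Main results: Generalisation from low energy coherent states}

So far, the classical probes could be bright. We now ask: \textit{is a fixed total training energy enough, however many modes it has to cover?}

\begin{theorem}\label{th:dim}
Let $0<\eta\le1$ and suppose Eq.~(\ref{eq:train}) holds for some $\tau>0$. If $\epsilon_0$ is below a threshold that depends only on $\Gamma$, $\tau$, and $\eta$, then for all $m$ and all $\bar n\ge1$,
\begin{equation}
\|\Psi-\Phi\|_{\diamond,\bar n}\le C\sqrt{\Gamma\bar n}\,\min\left\{\frac{\ln(m\ell)}{\ell},\ \sqrt{\frac{\ln\ell}{\ell}}\right\}.
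\end{equation}
\end{theorem}

For $\eta=1$ and fixed $m$, the first rate is optimal by Theorem~\ref{th:lossless}. The second rate does not involve $m$. For comparison, the general bound of Ref.~\cite{PZB} balances a prefactor of roughly $M^M$ against a truncation error of order $\sqrt{\bar n/M}$, so it gives at best $\sqrt{\bar n\ln\ell/\ell}$, for one mode and no idler.

\section{The response of a sample to coherent states}\label{sec:response}

A coherent input is equivalent to a vacuum input together with a classical drive~\cite{Mollow}. Let $D(\alpha)$ be the displacement operator and $\mathcal D_\alpha$ the corresponding channel. We remove the incident field from the output by defining
\begin{equation}
v(\alpha)=D(\alpha)^\dagger U|\alpha\rangle|\phi\rangle,\qquad R(\alpha)=\Lambda\big[|v(\alpha)\rangle\langle v(\alpha)|\big],\qquad\text{so that}\quad\Psi[\alpha]=\mathcal D_{\sqrt\eta\alpha}\mathcal L_\eta[R(\alpha)].
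\label{eq:R}
\end{equation}
Thus $R(\alpha)$ is the joint state of the scattered light and the readout.

We use the real coordinates $q_j=2\,\mathrm{Re}\,\alpha_j$ and $p_j=2\,\mathrm{Im}\,\alpha_j$. Consider a bounded, continuous function $F(\alpha)$ with values in the Hermitian trace class operators. We call $F$ \textit{admissible} if, with the other coordinates fixed, it extends to an entire function of $q_j$ whose trace norm is $\mathcal O[e^{2x_j|\mathrm{Im}\,q_j|}]$, and likewise for $p_j$ with $y_j$, for every $j$. Admissibility is preserved by differences and by bounded, Hermiticity-preserving linear maps. If $x_j$ or $y_j$ is zero, $F$ does not depend on the corresponding coordinate, and we ignore that coordinate below.

A bounded dipole can only precess at a bounded rate, and it can only radiate a limited number of photons. In Appendix~\ref{app:response}, we make this precise:

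\begin{lemma}\label{lem:response}
The function $R$ is admissible, and $\Tr[R(\alpha)\lambda^{\hat n}]\le e^{(\lambda-1)\Gamma}$ for all $\alpha$ and all $\lambda\ge1$.
\end{lemma}

Next, we describe a way of estimating $\alpha$. Tap a fraction $s\in(0,1]$ of each mode. Mix the tapped light with a squeezed vacuum on a balanced beamsplitter and homodyne the two outputs, so that $\hat q_j$ and $\hat p_j$ are measured with added noises of variance $y_j/x_j$ and $x_j/y_j$. If $x_j$ or $y_j$ is zero, simply homodyne the other quadrature. Finally, divide the outcomes by $\sqrt s$. We call this the \textit{$s$-measurement}.

For the input $|\alpha\rangle$, the remaining light is $|\sqrt{1-s}\,\alpha\rangle$, and the outcome is $\alpha$ plus independent, centred Gaussian noises of variance $b_j/(sx_j)$ in $q_j$ and $b_j/(sy_j)$ in $p_j$. Let $g_s$ be the distribution of this noise. Undoing Gaussian noise is normally an unbounded operation, but on admissible functions it is bounded (Appendix~\ref{app:deconv}):

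\begin{lemma}\label{lem:deconv}
There is a real, symmetric measure $\mu_s$ on $\mathbb C^m$, of total mass $1$, such that $\|\mu_s-\delta_0\|\le e^{2\Gamma/s}-1$ in total variation and $\mu_s*g_s*F=F$ for every admissible $F$.
\end{lemma}

Physically, sampling from $|\mu_s|$ means adding pulses, with areas that are multiples of $\pi$, to randomly chosen modes and recording a sign. This is a form of probabilistic error cancellation~\cite{Temme} applied to vacuum noise. The cost per mode is exactly $e^{2b_j^2/s}$, with no prefactor, which is why the number of modes drops out.

\section{Out-of-distribution generalisation from all coherent states}\label{sec:bright}

A bounded operator with vanishing Q-representation is zero, so the coherent state projectors span a dense subspace of the trace class. Two bounded linear maps that agree on coherent states are therefore equal. Our strategy is to build a map of small diamond norm that agrees with $\Psi-\Phi$ on coherent states.

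\subsection{Only the sample is read out}

For $\eta=0$ we may drop the light from the output, and $\Psi[\alpha]=\Tr_{\mathcal F}R(\alpha)$ is admissible. Let $Q_\rho$ be the outcome distribution of the $1$-measurement on $\rho$, and set $\nu_\rho=\mu_1*Q_\rho$. The map $\rho\mapsto\int\Psi[\alpha]\nu_\rho(d\alpha)$ is linear and bounded. By Lemma~\ref{lem:deconv}, it agrees with $\Psi$ on coherent states. This proves Eq.~(\ref{eq:equiv}).

If $\rho$ includes an idler, then $Q_\rho$ takes values in the positive operators on the idler, with total trace $1$. The same identity of maps gives
\begin{equation}
(\Psi-\Phi)[\rho]=\iint(\Psi-\Phi)[\alpha+h]\otimes Q_\rho(d\alpha)\,\mu_1(dh),
\end{equation}
and the triangle inequality proves Eq.~(\ref{eq:lipschitz}). The equality case is in Section~\ref{sec:qubit}.

For Corollary~\ref{cor:emulate}, draw $\alpha$ in proportion to $|\nu_\rho|$, measure $O$, and multiply the result by the total variation of $\nu_\rho$ and by its sign at $\alpha$. This is an unbiased estimator bounded by $e^{2\Gamma}$, so Hoeffding's inequality applies. For $\mathcal M$, perform the $1$-measurement and prepare the coherent state given by the outcome. Passing from $\Psi$ to $\Psi\circ\mathcal M$ replaces $\mu_1$ by $\delta_0$, which changes the map by at most $e^{2\Gamma}-1$.

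\subsection{Lossy collection}

We must now put the transmitted probe back into the output. Loss gives us room to do so, in the spirit of simulation bounds in noisy metrology~\cite{DKG}. We first need to be able to undo loss on the scattered light~\cite{Kiss}. Let $P_K$ project onto $\hat n\le K$, and define $\|A\|_{(\lambda)}=\|\lambda^{\hat n/2}A\lambda^{\hat n/2}\|_1$ for $\lambda\ge1$. In Appendix~\ref{app:loss}, we show:

\begin{lemma}\label{lem:loss}
(a) Loss is a contraction for each norm $\|\cdot\|_{(\lambda)}$. On operators with finitely many photons, $\mathcal L_s$ has an inverse $\mathcal L_{1/s}$ for $0<s\le1$, and $\|\mathcal L_{1/s}[A]\|_1\le\|A\|_{(2/s-1)}$, also in the presence of other systems.

(b) Let $\varrho$ and $\varrho'$ be states that obey the photon number bound of Lemma~\ref{lem:response}, with $\|\varrho-\varrho'\|_1\le\epsilon_0\le1$. For all $\lambda>1$, $u\ge1$, integers $K\ge0$, and $0<\theta\le1$,
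\begin{align}
\|\varrho-\varrho'\|_{(\lambda)}&\le\lambda^K\epsilon_0+4u^{-(K+1)/2}e^{(u\lambda-1)\Gamma},\label{eq:interp1}\\
\|\varrho-\varrho'\|_{(\lambda)}&\le5e^{(\lambda^{2/\theta}-1)\Gamma}\epsilon_0^{1-\theta}.\label{eq:interp2}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:sim}
Let $0<s<1$, let $G$ be admissible, and let $\Delta$ be a difference of two channels with $\Delta[\alpha]=\mathcal D_{(1-s)\alpha}[G(\alpha)]$ for all $\alpha$. Then
\begin{equation}
\|\Delta\|_\diamond\le e^{2\Gamma/s}\sup_\alpha\|G(\alpha)\|_{(2/s-1)}.
\label{eq:sim}
\end{equation}
\end{lemma}

\textit{Proof.} The function $F_K=\mathcal L_{1/s}[P_KGP_K]$ is admissible, and $\|F_K(\alpha)\|_1\le\|G(\alpha)\|_{(2/s-1)}$. Define a linear map $\mathcal S_K$ in three steps.
\begin{enumerate}
\item Apply the $s$-measurement to the input, obtaining an outcome $\alpha'$ and some remaining light.
\item Tensor the remaining light with the operator $\int F_K(\alpha'+h)\mu_s(dh)$.
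\item Combine the two sets of modes on beamsplitters that transmit a fraction $1-s$ of the remaining light, and discard the other ports.
\end{enumerate}
Step 1 is an instrument and step 3 is a channel, so $\|\mathcal S_K\|_\diamond$ is at most the right hand side of Eq.~(\ref{eq:sim}). For the input $|\alpha\rangle$, Lemma~\ref{lem:deconv} shows that after step 2, averaged over $\alpha'$, we hold $|\sqrt{1-s}\,\alpha\rangle\langle\sqrt{1-s}\,\alpha|\otimes F_K(\alpha)$. Hence
\begin{equation}
\mathcal S_K[\alpha]=\mathcal D_{(1-s)\alpha}\mathcal L_s[F_K(\alpha)]=\mathcal D_{(1-s)\alpha}[P_KG(\alpha)P_K]\longrightarrow\Delta[\alpha]\quad\text{as }K\to\infty.
\end{equation}
The maps $\mathcal S_K$ are uniformly bounded, so by density they converge to $\Delta$ on every input, including inputs with a finite-dimensional idler. Such inputs suffice for the diamond norm. $\square$

To prove Theorem~\ref{th:lossy}, we may assume $\epsilon_0\le1$. Take $s=1-\sqrt\eta$, so that $2/s-1=\lambda$, and $G=\mathcal L_\eta[R_\Psi-R_\Phi]$. By Eq.~(\ref{eq:R}), Lemma~\ref{lem:sim} applies to $\Psi-\Phi$, and $\|G(\alpha)\|_1\le\epsilon_0$. Loss preserves the photon number bound, so Eq.~(\ref{eq:interp2}) gives
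\begin{equation}
\|\Psi-\Phi\|_\diamond\le5e^{(\lambda+1)\Gamma}e^{(\lambda^{2/\theta}-1)\Gamma}\epsilon_0^{1-\theta},
\end{equation}
which implies Eq.~(\ref{eq:lossy}). Choosing $\theta$ so that $\lambda^{2/\theta}=\ell/(\ln\ell)^2$ gives the upper bound in Eq.~(\ref{eq:lossyrate}). The lower bound is in Section~\ref{sec:kicks}.

\subsection{Perfect collection}

Let $\eta=1$ and $\Delta=\Psi-\Phi$. For a large parameter $\kappa$, set $n=\kappa^2/\Gamma$. If $\Tr[\rho\hat n]\le\bar n$, then $\|\rho-P_n\rho P_n\|_1\le2\sqrt{\bar n/n}$, so
\begin{equation}
\|\Delta[\rho]\|_1\le\|\Delta[P_n\rho P_n]\|_1+4\sqrt{\Gamma\bar n}/\kappa .
\label{eq:cutoff}
\end{equation}
We insert a small loss before the sample and undo it on the input. Let $s=\Gamma/\kappa\le1/2$ and $\eta'=(1-s)^2$. By Lemma~\ref{lem:loss}(a), $P_n\rho P_n=\mathcal L_{\eta'}[A]$ for a Hermitian operator $A$ with
\begin{equation}
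\|A\|_1\le(2/\eta'-1)^n\le(1-s)^{-4n}\le e^{8sn}=e^{8\kappa}.
\end{equation}
Lemma~\ref{lem:sim} applies to $\Delta\circ\mathcal L_{\eta'}$, with the admissible function $G(\alpha)=(R_\Psi-R_\Phi)((1-s)\alpha)$. Using Eq.~(\ref{eq:interp1}) with $u=e^2$ and $\lambda=2/s-1\le2\kappa/\Gamma$, we obtain
\begin{equation}
\|\Delta[P_n\rho P_n]\|_1\le e^{10\kappa}\big((2\kappa/\Gamma)^K\epsilon_0+4e^{15\kappa-K}\big).
\end{equation}
For $K=\lceil26\kappa\rceil$ and $\kappa=\ell/(30\ln\ell)$, this is at most $5e^{-\kappa}$ once $\ell$ is large in terms of $\Gamma$. Since $\bar n\ge1$, the last term of Eq.~(\ref{eq:cutoff}) then dominates. This proves the upper bound in Theorem~\ref{th:lossless}. The converse is in Section~\ref{sec:kicks}.

\section{Out-of-distribution generalisation from low energy coherent states}\label{sec:dim}

The $s$-measurement puts noise into every mode, so the probes used above have an energy that grows with $m$. For Theorem~\ref{th:dim} we need a different idea: a sample of bounded depth can only absorb from a bounded number of modes.

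Let $\mathfrak h=\mathbb C^m$, with standard basis $e_j$, and let $B_j(t)=-iU(t)^\dagger L_j(t)^\dagger U(t)$, so that $\int\|B_j(t)\|dt\le b_j$. The amplitude for absorbing $k$ photons is the operator $W_k:\mathfrak h^{\otimes k}\to\mathcal F\otimes\mathcal H$ given by
\begin{equation}
W_k(e_{j_1}\otimes\dots\otimes e_{j_k})=U\int_{0<t_1<\dots<t_k<T}B_{j_k}(t_k)\cdots B_{j_1}(t_1)\,|0\rangle|\phi\rangle\,d^kt .
\label{eq:Wk}
\end{equation}
In Appendix~\ref{app:modes}, we prove:

\begin{lemma}\label{lem:modes}
For every integer $K\ge1$ and every $0<\zeta<1$, there is a subspace $S\subseteq\mathfrak h$ with $\dim S\le10^6(K/\zeta)^{15}$ whose projector $\Pi_S$ obeys
\begin{equation}
\|W_k(1-\Pi_S^{\otimes k})\|\le\zeta\,\Gamma^{k/2}\quad\text{for all }k\le K .
\end{equation}
The same then holds for every subspace containing $S$.
\end{lemma}

The statement resembles Friedgut's junta theorem~\cite{Friedgut}. The proof uses the sequential structure of Eq.~(\ref{eq:Wk}), which also appears in the analysis of quantum query algorithms~\cite{ABP}, together with the low rank truncation used for matrix product states~\cite{VC}.

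Theorem~\ref{th:dim} then follows in three steps, carried out in Appendix~\ref{app:dim}. First, on inputs with at most $n$ photons, only $\mathcal O[\sqrt{\Gamma n}]$ absorptions and emissions matter. Second, by Lemma~\ref{lem:modes}, we may restrict the absorptions to $S$. Third, the finitely many coefficients that remain are controlled by Eq.~(\ref{eq:train}) through analytic continuation.

\section{Examples: Tightness of the bounds}\label{sec:examples}

\subsection{A qubit coupled to one quadrature}\label{sec:qubit}

Take $y_j=0$ and $U=e^{-i\sigma_zZ}$, where $Z=\sum_jx_j\hat q_j$. The two samples are a qubit prepared in $|+\rangle$ or in $|-\rangle$, and the readout returns the qubit. For $\eta=0$,
\begin{equation}
\|(\Psi-\Phi)[\rho]\|_1=2\big|\Tr[\rho e^{2iZ}]\big|.
\end{equation}
In every coherent state, $Z$ is Gaussian with variance $\Gamma$, so the distance is $2e^{-2\Gamma}$. As $Z$ is squeezed, the distance tends to $2$. This is the equality case of Theorem~\ref{th:matter}, and it is a version of Gardiner's suppression of atomic phase decay by squeezed light~\cite{Gardiner}.

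For any coherent input, the two outputs have fidelity $\sqrt{1-e^{-4\Gamma}}$. Discriminating them takes $\Omega[e^{4\Gamma}]$ coherent probes, whereas one squeezed probe suffices. The factor $e^{4\Gamma}$ in Corollaries~\ref{cor:emulate} and~\ref{cor:advantage} is therefore necessary.

\subsection{Random displacements}\label{sec:kicks}

This example is a rescaled form of the parity-constrained kicks of Ref.~\cite{CDK}. Take one mode, and let $\xi_k=\sqrt\Gamma(2k-K)/K$ for $0\le k\le K$. Before the loss, $\Psi$ applies $D(\xi_k)=e^{-i\xi_k\hat p}$ with probability $2^{1-K}\binom Kk$ for even $k$, and $\Phi$ does the same for odd $k$. Both come from samples with profile $(0,\sqrt\Gamma)$ and trivial readout. For real $\omega$,
\begin{equation}
\big|\mathbb E_\Psi e^{i\omega\xi}-\mathbb E_\Phi e^{i\omega\xi}\big|=2\big|\sin(\omega\sqrt\Gamma/K)\big|^K .
\label{eq:sin}
\end{equation}

Up to a displacement, $(\Psi-\Phi)[\alpha]$ is $2^{1-K}$ times a $K$-th finite difference of $\xi\mapsto|\xi\rangle\langle\xi|$, with step $2\sqrt{\eta\Gamma}/K$. Since $\|\hat p^k|0\rangle\|^2=(2k-1)!!\le2^kk!$, the $K$-th derivative of this function has trace norm at most
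\begin{equation}
\sum_{k=0}^K\binom Kk2^{K/2}\sqrt{k!(K-k)!}\le2^K\sqrt{(K+1)!}.
\end{equation}
Every coherent state therefore gives a distance of at most
\begin{equation}
\epsilon_K=2\big(2\sqrt{\eta\Gamma}/K\big)^K\sqrt{(K+1)!}.
\end{equation}
Given a small $\epsilon_0$, choose the least $K$ with $\epsilon_K\le\epsilon_0$. Then $K=(2+o(1))\ell/\ln\ell$ and $\epsilon_K\ge K^{-\mathcal O[1]}\epsilon_0$.

For $0<\eta<1$, use a vacuum squeezed in $\hat q$. In the limit of infinite squeezing, the output quadrature for a given $\xi$ is Gaussian, with mean $2\sqrt\eta\,\xi$ and variance $1-\eta$. Testing with $e^{i\omega\hat q}$ at $\omega=\sqrt{K/(1-\eta)}$ and using Stirling's formula,
\begin{equation}
\|\Psi-\Phi\|_\diamond\ge2\big|\sin(2\omega\sqrt{\eta\Gamma}/K)\big|^Ke^{-K/2}=\Omega\big[K^{-3/4}(1-\eta)^{-K/2}\epsilon_K\big].
\end{equation}
This is the lower bound in Eq.~(\ref{eq:lossyrate}).

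For $\eta=1$, use the state $\sqrt{1-u}\,|0\rangle|0\rangle+\sqrt u\,|ir\rangle|1\rangle$, where the second system is an idler and $|ir\rangle$ is coherent with $r=\pi K/(4\sqrt\Gamma)$. We have $\Tr[D(ir)D(\xi)|0\rangle\langle ir|D(\xi)^\dagger]=e^{2ir\xi}$, so Eq.~(\ref{eq:sin}) gives $\|(\Psi-\Phi)[|0\rangle\langle ir|]\|_1\ge2$. The two off-diagonal blocks of the output then show that the distance is at least $4\sqrt{u(1-u)}$. Taking $u=\bar n/r^2$ and $u=1/2$ proves the two converse statements in Theorem~\ref{th:lossless}.

\subsection{Channels without a dipole bound}\label{sec:needed}

Let $|\chi\rangle=(2m)^{-1/2}\sum_ja_j^{\dagger2}|0\rangle$, and compare the identity with the unitary $1-2|\chi\rangle\langle\chi|$. Since $|\langle\chi|\alpha\rangle|\le|\alpha|^2e^{-|\alpha|^2/2}/\sqrt{2m}$, these channels are within $3/\sqrt m$ on every coherent state. Yet $(|0\rangle+|\chi\rangle)/\sqrt2$, which has one photon on average, discriminates them perfectly. None of our upper bounds can therefore hold for all channels.

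\section{Channel discrimination, spectroscopy, and comparison with existing works}\label{sec:comparison}

We first prove Corollary~\ref{cor:advantage}. Replacing $\Psi$ by $\Phi$ one use at a time shows that $\|\Psi-\Phi\|_\diamond\ge2/(3N)$. By Theorems~\ref{th:matter} and~\ref{th:lossy}, some coherent state then gives an output distance of at least $e^{-2\Gamma}/(2N)$ if $\eta=0$, and at least $N^{-1-o(1)}$ if $0<\eta<1$. Repeating the Helstrom measurement gives the stated numbers of uses.

To see that the square is needed, take an atom in its ground state in a cavity with $gT=\pi/2$. This transfers a qubit encoded in zero or one photons to the atom. Let the two readouts return the atom with phase rotations that differ by $\pi/N$. A GHZ state across $N$ uses discriminates them perfectly. For any coherent probe the outputs have fidelity at least $\cos(\pi/2N)$, so $\Omega[N^2]$ such probes are required.

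Exponential advantages of squeezed or entangled probes are known for sensing displacements~\cite{Oh,CDK,Mele,Baiju}. Those results are lower bounds on restricted strategies for particular tasks. Corollary~\ref{cor:advantage} is an upper bound on the advantage for every pair of samples. In binary discrimination, a separation $N^{2+c}$ over coherent probes requires the depth to grow or the loss to vanish.

In spectroscopy, Kira \textit{et al.}~\cite{Kira} inferred the response to non-classical light by transforming classical measurements. Theorem~\ref{th:matter} gives an exact transformation of this type, with an optimal bound on how it amplifies noise. Ko, Cook, and Whaley~\cite{Ko} showed that coherent pulses reproduce a class of biphoton experiments, working perturbatively and with two-point correlation signals. Theorem~\ref{th:matter} holds for all states of light and to all orders. Other works express the response to quantum light through P-type representations~\cite{Khalaf,Li}, or approximate it by averaging over the Q-representation~\cite{Gorlach}. For samples with $x_j=y_j$, Corollary~\ref{cor:emulate} bounds the error of the latter approximation. For an emitter with a radiative lifetime of $1$~ns that is illuminated for $1$~ps, $\Gamma\le10^{-3}$, and the factor $e^{2\Gamma}$ is about $1.002$.

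These statements allow the classical pulses to be bright. They are consistent with advantages at equal photon number, which are the subject of Fisher information studies such as Refs.~\cite{Albarelli,Huang}. At fixed probe energy, the relevant result is Theorem~\ref{th:dim}.

In process tomography with coherent states~\cite{Lobino,Rahimi}, the P-representation is regularised or the photon number is truncated, and both steps introduce an approximation. Equation~(\ref{eq:equiv}) involves none. Coherent probes have also been used to reconstruct few-photon scattering matrices~\cite{Ramos}, and recently to learn non-Gaussian unitaries~\cite{Zhao}, where the learner for general unitaries assumes that the reconstruction at a finite cut-off is stable. We are not aware of an earlier stability bound for a general class of non-linear samples that is uniform in the energy or in the number of modes.

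\section{Conclusion}\label{sec:conclusion}

For matter with bounded dipole couplings, classical light predicts the response to quantum light at a cost set by the radiative depth. The error bound is linear, with the optimal constant $e^{2\Gamma}$, when only the sample is read out. It is almost linear when the transmitted light is collected with any loss, and logarithmic when it is collected perfectly. For this class of channels, we have obtained the multi-mode, diamond norm, and quantum advantage bounds asked for in Ref.~\cite{PZB}.

The assumption of bounded couplings excludes idealised harmonic media and ideal Kerr gates. The bounds also weaken for large ensembles that couple collectively, since $\Gamma$ can grow as the square of the number of emitters. It would be useful to replace the operator norms in the profile by moments of the dipole.

Two quantitative questions remain open. We have not determined the constant in Eq.~(\ref{eq:lossyrate}). For low energy probes, perfect collection, and arbitrarily many modes, we have only located the worst case error between $\ln\ell/\ell$ and $\sqrt{\ln\ell/\ell}$.

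\appendix

\section{Analyticity of the response}\label{app:response}

For $\alpha,\beta\in\mathbb C^m$, let $U(\alpha,\beta)$ be the propagator of $H(t)+\sum_j(\alpha_jL_j(t)^\dagger+\beta_jL_j(t))$, defined by the Dyson series in the added bounded term. It is entire in $(\alpha,\beta)$, and $U(\alpha,\bar\alpha)=D(\alpha)^\dagger UD(\alpha)$. Put $v(\alpha,\beta)=U(\alpha,\beta)|0\rangle|\phi\rangle$, so that $v(\alpha)=v(\alpha,\bar\alpha)$.

For $\beta=\bar\alpha$, the added term is $\sum_j(q_jX_j+p_jY_j)$, and the evolution is unitary. Make one coordinate $q_j$ complex, and expand in the perturbation $i\,\mathrm{Im}(q_j)X_j$ around this unitary evolution. This gives $\|v(q_j)\|\le e^{x_j|\mathrm{Im}\,q_j|}$. The function $\Lambda[|v(q_j)\rangle\langle v(\bar q_j)|]$ is an entire extension of $R$, with trace norm at most $e^{2x_j|\mathrm{Im}\,q_j|}$. The same argument applies to $p_j$, so $R$ is admissible.

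We use multi-index notation. Around a point with $\beta=\bar\alpha$, the Dyson series in the increments $\delta\alpha$ and $\delta\beta$ is dominated, coefficient by coefficient, by $\exp\sum_jb_j(\delta\alpha_j+\delta\beta_j)$. Hence, at such points,
\begin{equation}
\|\partial_\alpha^{\mathbf k}\partial_\beta^{\mathbf l}v\|\le b^{\mathbf k+\mathbf l}.
\end{equation}
The Bargmann function of a vector $\psi$ is $z\mapsto\langle0|e^{z\cdot a}\psi$. On it, $a_j$ acts as $\partial/\partial z_j$ and $a_j^\dagger$ as multiplication by $z_j$. Define the entire, $\mathcal H$-valued function
\begin{equation}
f(z,\alpha)=e^{-z\cdot\alpha}\langle0|e^{z\cdot a}Ue^{\alpha\cdot a^\dagger}|0\rangle|\phi\rangle .
\label{eq:symbol}
\end{equation}
Writing $D(\alpha)^\dagger=e^{-|\alpha|^2/2}e^{-\alpha\cdot a^\dagger}e^{\bar\alpha\cdot a}$, we find that $v(\alpha,\bar\alpha)$ has Bargmann function $f(z+\bar\alpha,\alpha)$. By analyticity, $v(\alpha,\beta)$ has Bargmann function $f(z+\beta,\alpha)$ for all $\beta$. Thus $a^{\mathbf l}\partial_\alpha^{\mathbf k}v=\partial_\beta^{\mathbf l}\partial_\alpha^{\mathbf k}v$. For $\beta=\bar\alpha$ and $\lambda\ge1$, we conclude that
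\begin{equation}
\|\lambda^{\hat n/2}\partial_\alpha^{\mathbf k}v\|^2=\sum_{\mathbf l}\frac{(\lambda-1)^{|\mathbf l|}}{\mathbf l!}\|a^{\mathbf l}\partial_\alpha^{\mathbf k}v\|^2\le b^{2\mathbf k}e^{(\lambda-1)\Gamma}.
\label{eq:moments}
\end{equation}
The case $\mathbf k=0$ completes the proof of Lemma~\ref{lem:response}.

\section{Removing Gaussian noise}\label{app:deconv}

We use the classical method behind the interpolation formulas for functions of exponential type~\cite{Boas}. For $|\omega|\le\Omega$,
\begin{equation}
\omega^2=\frac{\Omega^2}3+\sum_{k\ne0}\frac{2\Omega^2(-1)^k}{\pi^2k^2}e^{ik\pi\omega/\Omega}.
\end{equation}
Let $\sigma_\Omega$ be the measure that puts these coefficients at the points $k\pi/\Omega$. It has total mass $0$ and total variation $\Omega^2$. Let $g$ be a centred Gaussian distribution of variance $V$, and let $\mu$ be the convolution exponential of $V\sigma_\Omega/2$. Then the Fourier transform of $\mu*g$ equals $1$ on $[-\Omega,\Omega]$.

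Suppose $F$ is a scalar entire function with $|F(q)|=\mathcal O[e^{\Omega|\mathrm{Im}\,q|}]$. For $0<\varepsilon<1$, the function
\begin{equation}
F_\varepsilon(q)=F((1-\varepsilon)q)\,\frac{\sin(\varepsilon\Omega q)}{\varepsilon\Omega q}
\end{equation}
has exponential type at most $\Omega$ and is square integrable on the real line. By the Paley--Wiener theorem, it is the Fourier transform of an integrable function supported in $[-\Omega,\Omega]$. Hence $\mu*g*F_\varepsilon=F_\varepsilon$, and dominated convergence gives $\mu*g*F=F$. Operator-valued functions are handled by taking matrix elements.

Apply this to each coordinate in turn, with $(\Omega,V)=(2x_j,b_j/(sx_j))$ for $q_j$ and $(2y_j,b_j/(sy_j))$ for $p_j$. The product measure $\mu_s$ is the convolution exponential of a measure with total mass $0$ and total variation at most
\begin{equation}
\sum\frac{V\Omega^2}2=\sum_j\frac{2b_jx_j+2b_jy_j}{s}=\frac{2\Gamma}s .
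\end{equation}
Summing the exponential series proves Lemma~\ref{lem:deconv}.

\section{Inverting loss}\label{app:loss}

For $g>0$ and operators $A$ with finitely many photons, define
\begin{equation}
\mathcal L_g[A]=\sum_{\mathbf l}\frac{(1-g)^{|\mathbf l|}}{\mathbf l!}\,g^{\hat n/2}a^{\mathbf l}A\,a^{\dagger\mathbf l}g^{\hat n/2}.
\end{equation}
For $g\le1$, this is the Kraus form of the loss channel. The identity $\mathcal L_g\mathcal L_{g'}[A]=\mathcal L_{gg'}[A]$ is polynomial in $\sqrt g$ and $\sqrt{g'}$, so it extends to all positive $g$ and $g'$. The binomial theorem gives
\begin{equation}
\sum_{\mathbf l}\frac{|1-g|^{|\mathbf l|}}{\mathbf l!}a^{\dagger\mathbf l}(g\lambda)^{\hat n}a^{\mathbf l}=\lambda'^{\,\hat n},\qquad\lambda'=|1-g|+g\lambda .
\end{equation}
By the Cauchy--Schwarz inequality, $\|\mathcal L_g[|\psi\rangle\langle\psi'|]\|_{(\lambda)}\le\|\lambda'^{\,\hat n/2}\psi\|\,\|\lambda'^{\,\hat n/2}\psi'\|$, and other systems do not affect this estimate. A singular value decomposition of $\lambda'^{\,\hat n/2}A\lambda'^{\,\hat n/2}$ yields $\|\mathcal L_g[A]\|_{(\lambda)}\le\|A\|_{(\lambda')}$. If $g\le1$, then $\lambda'\le\lambda$, and the bound extends by continuity to all $A$ with $\|A\|_{(\lambda)}<\infty$. If $g=1/s$ and $\lambda=1$, then $\lambda'=2/s-1$. This proves part (a) of Lemma~\ref{lem:loss}.

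For part (b), we have $\|P_K(\varrho-\varrho')P_K\|_{(\lambda)}\le\lambda^K\epsilon_0$. The positive operator $\tilde\varrho=\lambda^{\hat n/2}\varrho\lambda^{\hat n/2}$ obeys
\begin{equation}
\|\tilde\varrho-P_K\tilde\varrho P_K\|_1\le2\sqrt{\Tr[\tilde\varrho]\,\Tr[(1-P_K)\tilde\varrho]}\le2u^{-(K+1)/2}e^{(u\lambda-1)\Gamma},
\end{equation}
where we used $1-P_K\le u^{\hat n-K-1}$. The same holds for $\varrho'$, which proves Eq.~(\ref{eq:interp1}). Taking $K=\lfloor\theta\ell/\ln\lambda\rfloor$ and $u=\lambda^{2/\theta-2}$ gives Eq.~(\ref{eq:interp2}).

\section{A sample absorbs from few modes}\label{app:modes}

We prove Lemma~\ref{lem:modes}. Both sides are homogeneous in the $B_j$, so we may assume $\Gamma=1$. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm and $\mathcal K=\mathcal F\otimes\mathcal H$.

\textit{Discretising time.} For an interval $I$, let $B_j(I)=\int_IB_j(t)dt$ and $b_j(I)=\int_I\|B_j(t)\|dt$. Divide $[0,T]$ into $N$ consecutive intervals, each with $\sum_jb_jb_j(I)\le1/N$. Let $\tilde W_k$ be the part of Eq.~(\ref{eq:Wk}) in which all the times lie in different intervals:
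\begin{equation}
\tilde W_k(e_{j_1}\otimes\dots\otimes e_{j_k})=U\sum_{I_1<\dots<I_k}B_{j_k}(I_k)\cdots B_{j_1}(I_1)|0\rangle|\phi\rangle .
\end{equation}
In the rest of the integral, two consecutive times share an interval, so
\begin{equation}
\|(W_k-\tilde W_k)(e_{j_1}\otimes\dots\otimes e_{j_k})\|\le\sum_{r=1}^{k-1}\Big(\sum_Ib_{j_r}(I)b_{j_{r+1}}(I)\Big)\prod_{i\ne r,r+1}b_{j_i}.
\end{equation}
The matrix $\sum_Ib(I)b(I)^{T}$ has squared Hilbert--Schmidt norm
\begin{equation}
\sum_{I,I'}\big(b(I)\cdot b(I')\big)^2\le\frac1N\sum_{I,I'}b(I)\cdot b(I')\le\frac1N .
\end{equation}
Therefore $\|W_k-\tilde W_k\|\le\|W_k-\tilde W_k\|_2\le k/\sqrt N$.

\textit{Isolating one absorption.} Fix $r\le k$ and sort the terms by the interval $I=I_r$. This gives
\begin{equation}
\tilde W_k=\sum_IZ_I\big(E_{r,I}\otimes1\big),\qquad E_{r,I}=B(I)(V_{r,I}\otimes1).
\end{equation}
Here $V_{r,I}:\mathfrak h^{\otimes(r-1)}\to\mathcal K$ sums over the earlier intervals, $B(I):\mathcal K\otimes\mathfrak h\to\mathcal K$ has components $B_j(I)$, and $Z_I:\mathcal K\otimes\mathfrak h^{\otimes(k-r)}\to\mathcal K$ sums over the later intervals and applies $U$. Each component of these maps is bounded by the corresponding product of the $b_j$. Since $\sum_jb_j^2=1$, the norms $\|V_{r,I}\|_2$, $\|B(I)\|$, and $\|Z_I\|$ are all at most $1$. The map $E_{r,I}$ does not depend on $k$.

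\textit{Truncating twice.} An operator with Hilbert--Schmidt norm at most $1$ has operator norm at most $d^{-1/2}$ once its $d$ largest singular values are removed. Let $\Pi$ project onto the $d$ leading right singular vectors of $V_{r,I}$, keeping only non-zero singular values, and set $E'=B(I)(V_{r,I}\Pi\otimes1)$. Then
\begin{equation}
\|E_{r,I}-E'\|\le d^{-1/2},\qquad\|E'\|_2^2=\sum_j\|B_j(I)V_{r,I}\Pi\|_2^2\le1 .
\end{equation}
The $d$ leading right singular vectors of $E'$ lie in $\mathrm{ran}(\Pi)\otimes\mathfrak h$, so each has Schmidt rank at most $d$ across this cut. They are therefore contained in $\mathfrak h^{\otimes(r-1)}\otimes S_{r,I}$, for a subspace $S_{r,I}$ of dimension at most $d^2$. Let $S$ be the span of the $S_{r,I}$ over all $I$ and all $r\le K$. Then
\begin{equation}
\|E_{r,I}(1\otimes(1-\Pi_S))\|\le2d^{-1/2},\qquad\dim S\le KNd^2 .
\end{equation}
Using $1-\Pi_S^{\otimes k}=\sum_{r=1}^k\Pi_S^{\otimes(r-1)}\otimes(1-\Pi_S)\otimes1$, we obtain
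\begin{equation}
\|W_k(1-\Pi_S^{\otimes k})\|\le\frac{k}{\sqrt N}+\frac{2kN}{\sqrt d}.
\end{equation}
The choices $N=\lceil4K^2/\zeta^2\rceil$ and $d=\lceil(4KN/\zeta)^2\rceil$ make this at most $\zeta$ and give the stated dimension. Enlarging $S$ only decreases the projector $1-\Pi_S^{\otimes k}$.

\section{Bounding the output distance from low energy probes}\label{app:dim}

We prove Theorem~\ref{th:dim}, and may assume $\tau\le1$.

\textit{Reduction to $\eta=1$.} Let $\eta<1$ and $\lambda=2/\eta-1$. Apply Lemma~\ref{lem:loss}(a) to $\mathcal L_\eta[P_K(R_\Psi-R_\Phi)P_K]$ and let $K\to\infty$, which is justified by Lemma~\ref{lem:response} and the contractivity of loss. This gives $\|R_\Psi-R_\Phi\|_1\le\|\mathcal L_\eta[R_\Psi-R_\Phi]\|_{(\lambda)}$. By Eq.~(\ref{eq:interp2}) with $\theta=1/2$, this is at most $\epsilon_0^{1/3}$ for $|\alpha|\le\tau$, once $\epsilon_0$ is small in terms of $\Gamma$ and $\eta$. The lossless channels thus obey Eq.~(\ref{eq:train}) with $\ell$ replaced by $\ell/3$. Loss cannot increase their distance, so it suffices to treat $\eta=1$.

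Let $\kappa$ be large in terms of $\Gamma$ and $\tau$, and set
\begin{equation}
n=\kappa^2/\Gamma,\qquad\lambda=\kappa/\Gamma\ge2,\qquad K=\lceil7\kappa\rceil .
\end{equation}
By Eq.~(\ref{eq:cutoff}) and convexity, it is enough to consider a unit vector $\psi$ with at most $n$ photons, possibly entangled with an idler.

\textit{Expanding the output.} Let $w(\alpha)=v(\alpha,0)=\sum_kW_k\alpha^{\otimes k}$, which has Bargmann function $f(z,\alpha)$. Equation~(\ref{eq:symbol}) says that
\begin{equation}
Ue^{\alpha\cdot a^\dagger}|0\rangle|\phi\rangle=e^{\alpha\cdot a^\dagger}w(\alpha).
\label{eq:normal}
\end{equation}
Let $J$ be the map from $\mathcal F\otimes\mathcal F$ to $\mathcal F$ that multiplies Bargmann functions, acting trivially on the sample and the idler. Comparing powers of $\alpha$ in Eq.~(\ref{eq:normal}) gives the finite sum
\begin{equation}
U\psi|\phi\rangle=\sum_kJ(W_k\otimes1)A_k\psi,\qquad A_k\psi=\sum_{j_1,\dots,j_k}e_{j_1}\otimes\dots\otimes e_{j_k}\otimes a_{j_1}\cdots a_{j_k}\psi .
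\label{eq:expansion}
\end{equation}
We need three estimates. First, $A_k\psi$ is symmetric in its $k$ indices and $\|A_k\psi\|\le n^{k/2}$. Second, the symmetrised operator $W_k^{\mathrm s}$ has components $\partial_{j_1}\cdots\partial_{j_k}w(0)/k!$, so Eq.~(\ref{eq:moments}) gives
\begin{equation}
\|u^{\hat n/2}W_k^{\mathrm s}\|\le e^{u\Gamma/2}\,\Gamma^{k/2}/k!\qquad\text{for all }u\ge1 .
\label{eq:Wbound}
\end{equation}
Third, $J(\lambda^{-\hat n/2}\otimes(1-1/\lambda)^{\hat n/2})$ maps a Bargmann function $h(z,z')$ to $h(z/\sqrt\lambda,\sqrt{1-1/\lambda}\,z)$. This is a beamsplitter followed by a projection of one port onto the vacuum, so it is a contraction. If the second factor of a vector $\xi$ has at most $n$ photons, it follows that
\begin{equation}
\|J\xi\|\le(1-1/\lambda)^{-n/2}\|(\lambda^{\hat n/2}\otimes1)\xi\|\le e^{\kappa}\|(\lambda^{\hat n/2}\otimes1)\xi\|.
\label{eq:J}
\end{equation}

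\textit{Truncating the expansion.} Since $\lambda\Gamma=\sqrt{n\Gamma}=\kappa$, dropping the terms with $k>K$ changes Eq.~(\ref{eq:expansion}) by at most
\begin{equation}
e^{3\kappa/2}\sum_{k>K}\frac{\kappa^k}{k!}\le e^{(3/2+e)\kappa-K}\le e^{-\kappa}.
\end{equation}
Next, replace $W_k$ by $P_KW_k$. Using $1-P_K\le e^{\hat n-K}$ and Eq.~(\ref{eq:Wbound}) with $u=e^2\lambda$, this costs at most $e^{(2+e^2/2)\kappa-K}\le e^{-\kappa}$.

Finally, replace $P_KW_k$ by $P_KW_k\Pi_S^{\otimes k}$, where $S$ is the sum of the subspaces that Lemma~\ref{lem:modes} provides for the two samples. This costs at most $\zeta(K+1)e^\kappa\lambda^{K/2}\kappa^K$. We choose $\zeta$ to make this equal to $e^{-\kappa}$, so that
\begin{equation}
M=\dim S\le\min\{m,e^{C\kappa\ln\kappa}\}.
\label{eq:M}
\end{equation}
Choose an orthonormal basis of $S$. Let $c_1,\dots,c_M$ be the corresponding annihilation operators, and let $w_{\mathbf k}$ be the Taylor coefficients of $w$ restricted to $S$, in these coordinates. We have shown that, for each sample, $U\psi|\phi\rangle$ is within $3e^{-\kappa}$ of
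\begin{equation}
\sum_{|\mathbf k|\le K}J\big(P_Kw_{\mathbf k}\otimes c^{\mathbf k}\psi\big).
\end{equation}
The corresponding outputs differ by at most $9e^{-\kappa}$ in trace norm. Define
\begin{equation}
\Xi(\alpha,\alpha')=P_K\Big(\Lambda_\Psi\big[|w_\Psi(\alpha)\rangle\langle w_\Psi(\alpha')|\big]-\Lambda_\Phi\big[|w_\Phi(\alpha)\rangle\langle w_\Phi(\alpha')|\big]\Big)P_K ,
\end{equation}
and let $\Xi_{\mathbf k\mathbf k'}$ be its Taylor coefficients in $(\alpha,\bar\alpha')$, for $\alpha,\alpha'\in S$. The difference between the two truncated outputs is
\begin{equation}
\sum_{|\mathbf k|,|\mathbf k'|\le K}J\big(\Xi_{\mathbf k\mathbf k'}\otimes c^{\mathbf k}|\psi\rangle\langle\psi|c^{\dagger\mathbf k'}\big)J^\dagger .
\end{equation}
There are at most $(M+1)^{2K}$ terms, so Eq.~(\ref{eq:J}) gives
\begin{equation}
\|(\Psi-\Phi)[|\psi\rangle\langle\psi|]\|_1\le18e^{-\kappa}+e^{2\kappa}(\lambda n)^K(M+1)^{2K}\max_{|\mathbf k|,|\mathbf k'|\le K}\|\Xi_{\mathbf k\mathbf k'}\|_1 .
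\label{eq:reduced}
\end{equation}

\textit{Using the training data.} By Eq.~(\ref{eq:normal}), $P_Kw(\alpha)=e^{|\alpha|^2/2}P_Ke^{-\alpha\cdot a^\dagger}P_KU|\alpha\rangle|\phi\rangle$. Since $\|P_Ke^{-\alpha\cdot a^\dagger}P_K\|\le e^{|\alpha|\sqrt K}$, Eq.~(\ref{eq:train}) implies
\begin{equation}
\|\Xi(\alpha,\alpha)\|_1\le e^{3K}\epsilon_0\qquad\text{for }|\alpha|\le\tau .
\end{equation}
Equation~(\ref{eq:Wbound}) with $u=1$ also gives $\|\Xi(\alpha,\alpha')\|_1\le2e^{\sqrt\Gamma(|\alpha|+|\alpha'|)}$ everywhere.

Given $|\alpha|,|\alpha'|\le\tau/2$, put $\alpha_+=(\alpha+\alpha')/2$ and $\alpha_-=(\alpha-\alpha')/(2i)$. The function
\begin{equation}
r\mapsto\Xi(\alpha_++r\alpha_-,\ \alpha_++\bar r\alpha_-)
\end{equation}
is entire and equals $\Xi(\alpha,\alpha')$ at $r=i$. Its trace norm is at most $e^{3K}\epsilon_0$ on $[-1,1]$ and at most $2e^{3\sqrt\Gamma}$ for $|r|\le2$. Let $c_0>0$ be the harmonic measure of $[-1,1]$, seen from $i$, in the upper half of the disc $|r|<2$. The logarithm of the trace norm is subharmonic, so it is bounded at $i$ by its average over the boundary with respect to harmonic measure (the two-constants theorem~\cite{Ransford}). Hence
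\begin{equation}
\|\Xi(\alpha,\alpha')\|_1\le2e^{3\sqrt\Gamma+3K}\epsilon_0^{c_0}\qquad\text{for }|\alpha|,|\alpha'|\le\tau/2 .
\end{equation}
Each of $\mathbf k$ and $\mathbf k'$ involves at most $K$ coordinates. Setting the others to zero and applying Cauchy's estimate on circles of radius $\tau/(2\sqrt K)$, we get
\begin{equation}
\|\Xi_{\mathbf k\mathbf k'}\|_1\le2(2\sqrt K/\tau)^{2K}e^{3\sqrt\Gamma+3K}\epsilon_0^{c_0}.
\end{equation}

Substituting into Eqs.~(\ref{eq:reduced}) and~(\ref{eq:cutoff}), for all sufficiently large $\kappa$,
\begin{equation}
\|\Psi-\Phi\|_{\diamond,\bar n}\le\frac{4\sqrt{\Gamma\bar n}}\kappa+18e^{-\kappa}+e^{C\kappa\ln(\kappa M)-c_0\ell}.
\end{equation}
Choose $\kappa=c\max\{\ell/\ln(m\ell),\sqrt{\ell/\ln\ell}\}$ with $c$ small. This tends to infinity with $\ell$, uniformly in $m$. By Eq.~(\ref{eq:M}), the last term is at most $e^{-c_0\ell/2}$. For $\bar n\ge1$ and $\ell$ large in terms of $\Gamma$ and $\tau$, the first term dominates, which proves Theorem~\ref{th:dim}.

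\end{document}
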